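# Understanding the Value of Auxiliary Supervision for Robust Generalization in Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence classifiers trained only on labels often fail when the input distribution moves, and auxiliary tasks often repair them. Dan, Bastani, and Roth (2022) observed both effects for regular languages and raised the question of what weaker or "free" auxiliary signals can achieve. We answer it by determining the minimax rate. Suppose the target automaton has $n$ states, strings have expected length at most $T\ge\mathrm{poly}(n)$, the shift changes each next-symbol probability by a factor of at most $e^\epsilon$, and the auxiliary signal narrows the current state to at most $b$ candidates. Up to polynomial factors in $n$ and the alphabet size, and logarithmic factors, the optimal test error from $m$ examples is
$$\frac1m\exp\Theta\Big(n\min\big\{\epsilon b,\ \sqrt{\epsilon\log T}\big\}\Big).$$
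Thus state supervision is exponentially better than every end-to-end learner, and the end-to-end exponent grows with the square root of the shift. A free auxiliary task, next-symbol prediction, attains the optimal rate. The smallest automaton consistent with the labels does not: it can need $e^{\Omega(\epsilon n^2)}$ examples at polynomial lengths.

## 1 Introduction

A model can be nearly perfect on its training distribution and still fail on inputs that follow the same rules with different frequencies or lengths (Lake & Baroni, 2018). Dan et al. (2022) isolated this failure in a clean setting. Strings are generated by a Markov chain on the edges of a deterministic finite automaton (DFA), and the edge probabilities change at test time. In their experiments, end-to-end training degrades under the shift. Supervising the DFA states largely removes the problem, and an auxiliary task computed from the input alone recovers part of the loss.

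Their theory bounds the extra test error on strings of length $T$ by $2Tn^{T+1}\epsilon$ for end-to-end learning and by $2T^2\epsilon$ with state supervision, where $\epsilon$ is the per-step shift. Two upper bounds do not establish a separation, and a step-by-step coupling improves the first to $T\epsilon$. So the basic questions remain. Is state supervision necessary? How much is needed? Can a free task replace it?

We answer all three. A shift multiplies the number of examples needed by a factor that we call its *price*. Table 1 gives the price for each strategy.

| Strategy | log(price) | Price at $\epsilon=1/n$, $T=\mathrm{poly}(n)$ |
|---|---|---|
| Smallest DFA that fits the labels | $\Omega(\epsilon n^2)$ | $e^{\Omega(n)}$ |
| Best end-to-end learner (next-symbol prediction) | $\Theta(\min\{\epsilon n^2,\ n\sqrt{\epsilon\log T}\})$ | $e^{\Theta(\sqrt{n\log n})}$ |
| State known up to $b$ candidates | $\Theta(\min\{\epsilon nb,\ n\sqrt{\epsilon\log T}\})$ | $e^{\Theta(\min\{b,\sqrt{n\log n}\})}$ |
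| Full state supervision | $\Theta(\epsilon n)$ | $\mathrm{poly}(n)$ |

*Table 1. Worst-case price of a shift, omitting polynomial and logarithmic factors.*

The exponent $\epsilon n^2$ is what classical perturbation theory gives for the product of the target and the hypothesis. It is independent of length, and at polynomial lengths it can be far from optimal. Once the hypothesis also predicts the next symbol, its disagreement with the target is governed by distances among only $2n$ points, and these distances cannot be varied at many scales at once. This produces the square root. A construction from cycles of nearly equal length shows that no learner does better.

**Contributions.** We formalize learning with partial state supervision (Section 3). We prove a transfer inequality for automata trained by next-symbol prediction (Theorem 4.4) and a matching lower bound for all learners. Together they give our main result, Theorem 4.8. We then show that fitting labels alone can be exponentially suboptimal, and give a condition under which the free task matches full supervision (Section 5).

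## 2 Related Work

**Intermediate supervision.** Joshi et al. (2025) and Hanneke et al. (2026) compare chain-of-thought and end-to-end sample complexity without a shift. Altabaa et al. (2025) show that state traces identify well-connected automata and therefore transfer to new distributions. Jia et al. (2025) show that outcome supervision matches process supervision up to polynomial factors for additive rewards with observed states. Our states are latent, and the gap is exponential. Chen et al. (2025) show that the smallest consistent hypothesis is optimal for length generalization when all short strings are given. It is not optimal for random samples under shift (Theorem 5.1).

**Generative training and robustness.** Xie et al. (2021) prove that auxiliary outputs help under covariate shift in linear regression. Li et al. (2025) find that class-conditional generative classifiers avoid shortcuts, though an unconditional language-modeling loss did not help in their text experiment. Our guarantee relies on both tasks sharing one bounded memory. Hellinger rates for maximum likelihood are classical (Wong & Shen, 1995), and Foster et al. (2024) apply them to whole trajectories. Clark & Thollard (2004) learn probabilistic automata with well-separated states. Our main theorem assumes no separation.

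**Perturbed Markov chains and automata.** A multiplicative perturbation $e^{\pm\epsilon}$ changes the long-run probabilities of an $N$-state chain by a factor $e^{O(\epsilon N)}$ (Hellman & Cover, 1970; O'Cinneide, 1993; see also Thiede et al., 2015). This accounts for the $\epsilon nb$ branch of our upper bound, but not for the square-root branch or for optimality among learners. Our history-dependent shifts are versions of the sources of Santha & Vazirani (1986). That two states can take quadratically long to merge goes back to Černý (1964), and Gusev (2014) studies merging under random inputs.

## 3 Learning Regular Languages with Auxiliary Supervision

Let $\Sigma$ have $k$ letters, and let $\bot$ be an additional end symbol. A *model* $\mathcal M=(M,\lambda,P)$ has three parts:

- a DFA $M=(S,\Sigma,\delta,s_0,F)$ with at most $n$ states;
- a *tag* map $\lambda:S\to\{1,\dots,n\}$ that takes each value at most $b$ times;
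- for each state $s$, a distribution $P(\cdot\mid s)$ on $\Sigma\cup\{\bot\}$.

The model generates a string $x$ by emitting symbols and following transitions until it emits $\bot$. This is the edge Markov chain of Dan et al., except that one chain generates both classes. A training example is the *transcript* consisting of $x$, the tags of all visited states, and the label $f^*(x)=\mathbb 1(M\text{ accepts }x)$. Full state supervision is the case $b=1$. End-to-end learning is the case $b=n$ with a constant tag. Tags are not available at test time.

Write $s(w)$ for the state reached by a prefix $w$. A distribution $Q$ on strings is an *$\epsilon$-shift* if
$$e^{-\epsilon}P(\sigma\mid s(w))\le Q(\sigma\mid w)\le e^{\epsilon}P(\sigma\mid s(w))\qquad\text{for all }w\text{ and }\sigma\in\Sigma\cup\{\bot\}.$$
For probabilities bounded away from zero, this matches the additive shift of Dan et al. up to constants. A distribution has *horizon* $T$ if, after any prefix of positive probability, the expected number of further symbols, counting $\bot$, is at most $T$. We require this of both $P$ and $Q$.

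Let $L_Q(\hat f)=\mathbb P_{x\sim Q}[\hat f(x)\ne f^*(x)]$. The minimax risk from $m$ independent transcripts is
$$R_m=\inf_{\text{learner}}\ \sup_{\mathcal M,Q}\ \mathbb E\,L_Q(\hat f).$$
The learner knows $n,b,T,\epsilon$ and may output any classifier. We write $R_m^\circ\le R_m$ for the risk when $Q$ must be an edge Markov chain on $M$ itself.

Throughout, $c,C>0$ are absolute constants that may change between statements. We assume $n\ge C$, $T\ge n^C$, $k\ge5$, $1\le b\le n$ and $0<\epsilon\le1$, and we set
$$\Lambda=n\min\{\epsilon b,\sqrt{\epsilon\log T}\},\qquad \Lambda_0=n\min\{\epsilon b,\sqrt\epsilon\}.$$

## 4 Theoretical Analysis

We first analyze a learner that uses next-symbol prediction, and then show that it is optimal.

### 4.1 Background on Next-Symbol Prediction

Let $J=\lceil(k+1)Tm^2\rceil$. Let $\mathcal G$ be the finite set of models whose emission probabilities are positive multiples of $1/J$. Among the models in $\mathcal G$ that reproduce all training labels and tags, our learner chooses the one, $\hat{\mathcal M}$, with the least next-symbol log-loss. It outputs the classifier $\hat f$ of that model. This is maximum likelihood on transcripts.

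For a state $s$ of either model, let $\xi_s$ be the unit vector of square roots of the probabilities of transcripts started at $s$. We discard target states that $P$ never reaches. Define the squared Hellinger distances
$$u(s,t)=1-\langle\xi_s,\xi_t\rangle=\tfrac12\|\xi_s-\xi_t\|^2,\qquad H^2(\mathcal M,\hat{\mathcal M})=u(s_0,\hat s_0).$$
Then $d=\sqrt u$ is a pseudometric on the states of both models. States with different tags are at distance $1$.

**Lemma 4.1.** $\mathbb E\,H^2(\mathcal M,\hat{\mathcal M})\le Cnk\log(kmT)/m$.

Appendix A.1 contains the standard proof.

### 4.2 Next-Symbol Prediction under Covariate Shift

We track $u$ while both automata read a test string. Without a shift, $u$ has essentially no upward drift. A shift can create one, and we cancel it with a concave potential.

Let $\kappa=1/(2n^2T)$. Let $\phi(z)=e^{-2\epsilon}z$ for $z\ge0$ and $\phi(z)=e^{2\epsilon}z$ for $z<0$. Say that $\psi$ has a *corner* at $u$ if, for some $\beta\ge0$,
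$$\psi(v)\le(1+\kappa)\psi(u)+\beta\,\phi(v-u)\qquad\text{for all }v\ge0.\tag{1}$$

**Lemma 4.2.** *Let $\hat{\mathcal M}\in\mathcal G$ and $0<\theta\le\epsilon^2/32$. Let $\psi$ be concave, with $\psi(0)=0$ and all slopes in $[e^{-D},1]$. Suppose $\psi$ has a corner at every value $u(s,t)\in(0,\theta)$ with $s\in S$ and $t\in\hat S$. Then*
$$L_Q(\hat f)\le2\theta^{-1}e^{D}H^2(\mathcal M,\hat{\mathcal M}).$$

The proof is in Appendix A.2. One corner costs $4\epsilon$ in $D$, and there may be $nb$ values to handle. However, nearby values can share a corner. The next lemma refines the folklore fact that a finite metric has only linearly many scales. Let $\Gamma=12n/\kappa$.

**Lemma 4.3.** *Let $X$ be a pseudometric space with at most $2n$ points. There are integers $0\le\nu_j\le|X|$, for $j\ge0$, with $\sum_j\nu_j\le2|X|$ and the following property. The squares of the distances that lie in $(\Gamma^{-j-1},\Gamma^{-j}]$ are covered by $\nu_j^2$ intervals of the form $[a,(1+\kappa)a]$.*

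The proof is in Appendix A.3. Scale $j$ therefore costs $O(\epsilon\nu_j^2)$. Alternatively, we can flatten $\psi$ across the whole scale at cost $O(\log T)$. The cheaper option costs $O(\nu_j\sqrt{\epsilon\log T})$, and these costs sum to $O(n\sqrt{\epsilon\log T})$.

**Theorem 4.4.** *For every $\hat{\mathcal M}\in\mathcal G$ and every $\epsilon$-shift $Q$,*
$$L_Q(\hat f)\le64\,\epsilon^{-2}e^{C\Lambda}\,H^2(\mathcal M,\hat{\mathcal M}).$$

Appendix A.4 gives the proof. The learner needs no information about $Q$.

### 4.3 Lower Bounds for All Learners

Call two models *$(p,q)$-confusable* if the following hold:

- each has at most $n-1$ states and horizon $T-1$;
- they give the same distribution $P$ on strings and the same tags on each string;
- they have a common $\epsilon$-shift $Q$ of horizon $T-1$;
- their labels differ with probability at most $p$ under $P$ and at least $q$ under $Q$.

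**Lemma 4.5.** *If a $(p,q)$-confusable pair exists, then $R_m\ge\frac q8\min\{1,\frac1{mp}\}$. If its $Q$ emits i.i.d. symbols, the same bound holds for $R_m^\circ$.*

**Lemma 4.6.** *There is an $(e^{-\epsilon(\lfloor n/2\rfloor-1)},\frac14)$-confusable pair with $b=1$ and i.i.d. $P$ and $Q$.*

**Lemma 4.7.** *If $b\ge3$ and $\Lambda\ge C\log n$, there is an $(e^{-c\Lambda},\frac14)$-confusable pair with i.i.d. $P$. Either language can be learned exactly, with probability $0.9$, from $O(n\log n)$ examples with full state sequences.*

The proofs are in Appendices A.5–A.7. Lemma 4.7 is the main construction. It uses two touching cycles whose lengths are nearly equal, so that the angle between two runs changes in quadratically small steps. Under $P$ the angle diffuses and the runs merge in polynomial time. A slight bias keeps them apart for an exponentially long time. Placing many copies in series matches each scale of the upper bound.

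**Theorem 4.8 (Main theorem).** *For all $m\ge1$,*
$$c\min\Big\{1,\frac{e^{c\Lambda}}{nm}\Big\}\ \le\ R_m\ \le\ \frac{Ckn^5\log(kmT)}{m}\,e^{C\Lambda}.$$
*The learner of Section 4.1 attains the upper bound. The lower bound holds even if the learner is told the string distributions $P$ and $Q$. For $b=n$ it holds with constant tags.*

Appendix A.8 assembles the proof. The hard test distribution is an edge Markov chain on a non-minimal DFA for the target language. The square root persists when the test chain must use the same DFA as the training chain.

**Theorem 4.9.** *For all $m\ge e^{\Lambda_0}$, we have $R_m^\circ\ge c\,e^{c\Lambda_0}/m$.*

The proof is in Appendix A.9, and its shift changes only the frequencies of two letters. For these $m$, the exponent of $R^\circ_m$ is thus determined up to a constant when $b\le\epsilon^{-1/2}$, and up to a factor $O(\sqrt{\log T})$ otherwise.

## 5 Comparing the Strategies

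We now return to the comparisons that Dan et al. made experimentally.

### 5.1 End-to-End Learning vs. State Supervision

By Theorem 4.8, the largest shift with polynomial price is $\epsilon=\Theta(\log n/(nb))$. Full supervision therefore tolerates shifts about $n$ times larger than end-to-end learning does.

The gap also occurs on a single instance with good coverage of every transition. In Lemma 4.7, $O(n\log n)$ fully supervised strings give zero error under every test distribution. Without the states, any learner needs $e^{\Omega(\Lambda)}$ strings to reach small constant error.

### 5.2 Free Auxiliary Signals

A free signal is a function of the training data, so the lower bound of Theorem 4.8 applies to every free signal. None improves on next-symbol prediction by more than a constant factor in the exponent. The usual label-only rule is much worse.

**Theorem 5.1.** *There are an $n$-state DFA and edge Markov chains $P,Q$ on it, of horizon $n^4$ and with $Q$ an $\epsilon$-shift of $P$, for which the following holds. If $Cn^2\log n\le m\le e^{\epsilon n^2/5}/n^4$, then with probability at least $1/2$, every smallest DFA consistent with the labels has test error at least $1/8$.*

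Appendix A.10 contains the proof. When distinct states have visibly different futures, the free task attains the exponent of full supervision.

**Theorem 5.2.** *Suppose any two target states are at distance $d=0$ or $d\ge\gamma$. Then, for any $b$ and any $\hat{\mathcal M}\in\mathcal G$,*
$$L_Q(\hat f)\le64\max\{\epsilon^{-2},\gamma^{-2}\}\,e^{4\epsilon n}H^2(\mathcal M,\hat{\mathcal M}).$$

This is proved at the end of Appendix A.4.

### 5.3 Effect of Tag Quality and String Length

Worst-case tags with $b\ge\sqrt{\log T/\epsilon}$ do not change the order of the exponent. Below this threshold, the exponent is proportional to $b$.

Length matters only above the threshold, and only through $\sqrt{\log T}$. In particular, the end-to-end price is far from exponential in the length. This is consistent with the finding of Dan et al. that end-to-end models do much better than total variation estimates predict.

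## 6 Conclusion

We have determined the minimax cost of robust generalization for regular languages, up to constants in the exponent, at every level of state supervision. State supervision gives an exponential advantage that no free task can replace in the worst case. Among free tasks, next-symbol prediction is optimal, and it can be exponentially better than fitting labels alone.

The results are statistical and concern automata rather than trained neural networks. Efficient learning of general DFAs is cryptographically hard even without a shift (Kearns & Valiant, 1994). For test chains on the training DFA itself, we leave open whether the factor $\sqrt{\log T}$ is necessary, and whether the lower bound extends to constant error at polynomial lengths.

## A Proofs

In all constructions, unspecified transitions are self-loops and unused letters have probability zero.

### A.1 Proof of Lemma 4.1

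At each state, give the symbol $\sigma$ mass $(1+\lfloor(J-k-1)P(\sigma\mid s)\rfloor)/J$, and add any leftover mass to $\bot$. This defines $\mathcal M'\in\mathcal G$ with $P'\ge(1-\frac{k+1}J)P$.

Couple the two models step by step. Their transcripts differ with probability at most $T(k+1)/J\le m^{-2}$. Hence $H^2(\mathcal M,\mathcal M')\le m^{-2}$, and their samples of size $m$ agree except with probability $1/m$.

Suppose the sample comes from $\mathcal M'$, and fix $\mathcal N\in\mathcal G$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\mathcal N$ is at least as likely as $\mathcal M'$ with probability at most $(1-H^2(\mathcal N,\mathcal M'))^m$. Therefore
$$\mathbb P[H^2(\hat{\mathcal M},\mathcal M')>t]\le|\mathcal G|e^{-mt},\qquad \mathbb E\,H^2(\hat{\mathcal M},\mathcal M')\le\frac{1+\log|\mathcal G|}m.$$
Since $\log|\mathcal G|=O(nk\log(nJ))$ and $H^2\le1$, the triangle inequality finishes the proof. ∎

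### A.2 Proof of Lemma 4.2

Run both automata on $x\sim Q$. Let $U_j$ be the value of $u$ at the pair of states reached after $j$ symbols. When $\bot$ is emitted, let $U$ become $1$ if the labels differ and $0$ otherwise. Call the process *active* until the string ends or $U_j\ge\theta$. Let $Y_j=\psi(\min\{U_j,\theta\})$, frozen once the process is inactive.

**One step.** Fix an active prefix $w$, with states $(s,t)$ and $u=u(s,t)<\theta$. The two tags agree. Write $p_\sigma,\hat p_\sigma$ for the emission probabilities at $s$ and $t$, and write $q_\sigma=Q(\sigma\mid w)$. Put
$$g_\sigma=\sqrt{p_\sigma\hat p_\sigma},\qquad h=1-\sum_\sigma g_\sigma=\tfrac12\sum_\sigma\big(\sqrt{p_\sigma}-\sqrt{\hat p_\sigma}\big)^2.$$
From now on, sum only over symbols with $p_\sigma>0$, and let $u_\sigma$ be the next value of $U$. Splitting transcripts by their first symbol gives $1-u=\sum_\sigma g_\sigma(1-u_\sigma)$. Equivalently,
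$$\sum_\sigma g_\sigma(u_\sigma-u)=-h(1-u).\tag{2}$$
If $u=0$, this forces $h=0$ and every $u_\sigma=0$. So assume $u>0$.

Call $\sigma$ *regular* if $e^{-\epsilon}\le g_\sigma/p_\sigma\le e^\epsilon$. Then $e^{-2\epsilon}\le q_\sigma/g_\sigma\le e^{2\epsilon}$, so $q_\sigma\phi(z)\le g_\sigma z$ for all real $z$. For an irregular symbol,
$$\big(\sqrt{p_\sigma}-\sqrt{\hat p_\sigma}\big)^2\ge(1-e^{-\epsilon})^2\max\{p_\sigma,\hat p_\sigma\}\ge\tfrac{\epsilon^2}4\max\{p_\sigma,\hat p_\sigma\}.$$
So $\sum_{\rm irr}p_\sigma$ and $\sum_{\rm irr}g_\sigma$ are each at most $8h/\epsilon^2$. With $v_\sigma=\min\{u_\sigma,\theta\}$, equation (2) gives
$$\begin{aligned}
\sum_\sigma q_\sigma\phi(v_\sigma-u)&\le\sum_{\rm reg}g_\sigma(u_\sigma-u)+\theta\sum_{\rm irr}q_\sigma\\
&\le-h(1-u)+u\sum_{\rm irr}g_\sigma+e\theta\sum_{\rm irr}p_\sigma\\
&\le h\big(-1+\theta+8(1+e)\theta/\epsilon^2\big)\le0.
\end{aligned}$$
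By (1), it follows that $\mathbb E[Y_{j+1}\mid w]\le(1+\kappa)Y_j$.

**Summing the errors.** Let $V=\sup_\rho\mathbb EY_\rho$, where $\rho$ ranges over stopping times. This is finite because $Y$ is bounded. The one-step bound gives
$$V\le Y_0+\kappa\,\mathbb E\sum_{j\text{ active}}Y_j.$$
Fix a pair $z$ of states. Stopping at its first active visit shows that
$$\psi(u(z))\,\mathbb P[z\text{ is visited while active}]\le V.$$
Given such a visit, the expected number of visits is at most $T$. There are at most $n^2$ pairs, so $V\le Y_0+\kappa n^2TV$. Hence $V\le2Y_0\le2H^2(\mathcal M,\hat{\mathcal M})$.

On a misclassified string, the final value of $Y$ is $\psi(\theta)\ge e^{-D}\theta$. Therefore $L_Q(\hat f)\le V/\psi(\theta)$, which gives the bound. ∎

### A.3 Proof of Lemma 4.3

Let $N_j$ be the number of components of the graph that joins points at distance at most $\Gamma^{-j}$. The sequence $N_j$ is nondecreasing and bounded by $|X|$. Set $\nu_j=N_{j+2}-N_j$. Telescoping gives $\sum_j\nu_j\le2|X|$.

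Fix $j$. Call the components at level $j$ *coarse* and those at level $j+2$ *fine*. A fine component has diameter at most $2n\Gamma^{-j-2}<\Gamma^{-j-1}$. So two points at distance in $(\Gamma^{-j-1},\Gamma^{-j}]$ lie in different fine components of one coarse component.

A coarse component with $f$ fine components contains $\binom f2\le(f-1)^2$ pairs of them. The numbers $f-1$ sum to $\nu_j$, so there are at most $\nu_j^2$ such pairs in all.

Two distances in the given range between the same two fine components differ by at most $4n\Gamma^{-j-2}$. The ratio of their squares is thus at most $(1+4n/\Gamma)^2\le1+\kappa$. One interval per pair of fine components suffices. ∎

### A.4 Proofs of Theorems 4.4 and 5.2

Take $\psi$ piecewise linear, with $\psi(0)=0$ and initial slope $1$. A *bend of size $\alpha$* at a point multiplies the slope there by $e^{-\alpha}$. Let $D$ be the total size of all bends. Concavity gives $a\psi'(a-)\le\psi(a)$ for all $a>0$. The following two facts hold whatever other bends are present.

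**(i) A bend of size $4\epsilon$ at $a$ gives a corner at every $u\in[a,(1+\kappa)a]$.** Let $\omega=\psi'(a-)$ and $\beta=e^{-2\epsilon}\omega$. Concavity gives $\psi(v)\le\psi(a)+\beta\phi(v-a)$. The function $\beta\phi$ is $\omega$-Lipschitz, so replacing $v-a$ by $v-u$ costs at most $\omega\kappa a\le\kappa\psi(a)$. Since $\psi(a)\le\psi(u)$, inequality (1) follows.

**(ii) A bend of size $A=\log(e^4\Gamma^2/\kappa)$ at $a$ gives a corner at every $u\in(a,\Gamma^2a]$.** Let $\omega=\psi'(u+)$ and $\beta=e^{2\epsilon}\omega$. For $v\ge u$, inequality (1) follows from concavity. For $v<u$, we have $\psi(v)\le\psi(u)$. Also $\omega\le e^{-A}\psi(a)/a$, so
$$\beta\phi(v-u)\ge-e^{4\epsilon}\omega u\ge-\kappa\psi(u),$$
and (1) follows again.

**Theorem 4.4.** Let $X_i$ be the set of states of either model with tag $i$. Every value $u(s,t)<1$ comes from a pair within some $X_i$. Apply Lemma 4.3 to each $X_i$. This gives integers $\nu_{ij}\le2b$ with $\sum_{i,j}\nu_{ij}\le4n$. Put $W_j=\sum_i\nu_{ij}^2$.

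The values in $(\Gamma^{-2j-2},\Gamma^{-2j}]$ can be given corners by $W_j$ bends of type (i), or by one bend of type (ii) at $\Gamma^{-2j-2}$. Choose the cheaper option for each $j$. Then
$$D\le\sum_j\min\{4\epsilon W_j,A\}\le\min\Big\{4\epsilon\sum_jW_j,\ 2\sqrt{\epsilon A}\sum_j\sqrt{W_j}\Big\}\le\min\big\{32\epsilon nb,\ 8n\sqrt{\epsilon A}\big\}.$$
Since $A=O(\log T)$, Lemma 4.2 with $\theta=\epsilon^2/32$ proves the theorem.

**Theorem 5.2.** Take $\theta=\min\{\epsilon^2/32,\gamma^2/4\}$. If $u(s,t)<\theta$ and $u(s',t)<\theta$, then $d(s,s')<\gamma$. So $d(s,s')=0$, and the two values coincide. Each fitted state $t$ thus contributes at most one value below $\theta$. At most $n$ bends of type (i) suffice, and $D\le4\epsilon n$. ∎

### A.5 Proof of Lemma 4.5

Let $\rho=\min\{1,1/(2mp)\}$. Give both models a new rejecting start state with its own tag. Under both $P$ and $Q$, this state emits $\bot$ with probability $1-\rho$. Otherwise it emits a fixed letter and moves to the old start state.

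The labels now differ with training probability at most $\rho p$ and test probability at least $\rho q$. With probability at least $1/2$, the two models give identical samples. Any fixed classifier has test errors on the two targets that sum to at least $\rho q$. So one of the two expected errors is at least $\rho q/4$.

If $Q$ was i.i.d., the new test distribution is an edge Markov chain on either target. ∎

### A.6 Proof of Lemma 4.6

Let $a=\lfloor n/2\rfloor-1$. Use states $-a,\dots,a$ with distinct tags, and start at $0$. The letters $\pm$ move by $\pm1$, and both ends are absorbing. One model accepts nothing, and the other accepts at $a$.

Both distributions emit $\bot$ with probability $1/(4a^2)$. The odds of $+$ to $-$ are $e^{-\epsilon}:1$ under $P$ and $1:1$ under $Q$.

Under $P$, the walk reaches $a$ with probability at most $e^{-\epsilon a}$. Under $Q$, the unstopped walk is absorbed after $a^2$ steps on average, and at $a$ with probability $1/2$. So the stopped walk reaches $a$ with probability at least $1/2-1/4$. ∎

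### A.7 Proof of Lemma 4.7

**Parameters.** Let $\mu$ be the largest odd integer not exceeding $\min\{(b-1)/2,\sqrt{\log T/\epsilon},n/6\}$. Then $\epsilon n\mu\ge\Lambda/18$. Set
$$r=\min\Big\{\Big\lceil\frac{\log T}{\epsilon\mu^2}\Big\rceil,\Big\lfloor\frac n{6\mu}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac n{6r\mu}\Big\rfloor,\qquad N=r\mu(\mu+1),\qquad\tau=e^{\epsilon N/8}.$$
These satisfy
$$\min\{\log T,\Lambda/216\}\le\epsilon N\le4\log T,\qquad K\epsilon N\ge\Lambda/216.$$
Taking the constants in $T\ge n^C$ and $\Lambda\ge C\log n$ large enough gives $n^{10}\le\tau\le\sqrt T$.

**The automata.** There are two cycles, called *lanes*, of lengths $\ell_0=r\mu$ and $\ell_1=r(\mu+1)$. A *position* is a pair $(i,z)$ with $i\in\{0,1\}$ and $z\in\mathbb Z/\ell_i\mathbb Z$. Its *angle* is $z/\ell_i\bmod1$. A state consists of a stage $j\in\{1,\dots,K\}$ and a position. There are also an accepting sink and a rejecting sink, and only the accepting sink is final. The five letters act as follows.

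- The letters $+$ and $-$ change $z$ by $\pm1$.
- The letter $\mathtt a_i$, for $i\in\{0,1\}$, moves to $(i,0)$ if $z=0$ and does nothing otherwise.
- The letter $\#$ advances the stage and keeps the position. From stage $K$, it goes to the accepting sink if the angle lies in $I$, and to the rejecting sink otherwise.

The interval $I$ will be $[0,\frac12)$ or $[\frac14,\frac34)$. There are $Kr(2\mu+1)+2\le n-1$ states. The tag is $(j,z\bmod r)$, and the sinks share a further tag. Each tag is used at most $2\mu+1\le b$ times.

The two models differ only in their start positions, $(0,0)$ and $(1,r(\mu+1)/2)$, both in stage $1$. Both have $z\equiv0\pmod r$, so their tags always agree.

The distribution $P$ is i.i.d., with $P(\#)=1/\tau$, $P(\bot)=1/(4K\tau)$, and the other four letters equally likely. Its horizon is $4K\tau\le T-1$.

**Under $P$, the runs merge.** Consider ordered pairs of distinct positions, driven by the four letters $\pm,\mathtt a_0,\mathtt a_1$. Let $O$ consist of the two pairs in which both positions have $z=0$. The runs can merge only at $O$, where either $\mathtt a_i$ merges them.

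Replace these merging moves by self-loops. The resulting chain is symmetric. Indeed, $+$ and $-$ are inverse permutations, and when exactly one position has $z=0$, one letter $\mathtt a_i$ switches its lane while the other does nothing.

Since $\mu$ and $\mu+1$ are coprime, some power of $+$ takes the initial pair into $O$. So until they merge, the runs stay in a component that meets $O$.

We use the standard hitting-time argument (Aleliunas et al., 1979). The component has at most $n^2$ vertices and a uniform stationary distribution, so mean return times are at most $n^2$. Each edge has probability at least $1/4$, so the expected time to reach a given neighbor is at most $4n^2$. The expected time to reach $O$ is therefore at most $4n^4$, and the expected time to merge is at most $2(4n^4+1)\le10n^4$.

Each symbol ends the stage with probability at most $2/\tau$. Thus unmerged runs survive a stage with probability at most $20n^4/\tau\le\tau^{-1/2}$. Different labels require surviving all $K$ stages. This has probability at most
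$$\tau^{-K/2}=e^{-K\epsilon N/16}\le e^{-c\Lambda}.$$

**Under $Q$, the runs stay apart.** Write the difference of the two angles as $\frac12+Z/N\bmod1$, with $-N/2<Z\le N/2$. Initially $Z=0$. Lane switches and stage changes preserve $Z$, and so do the letters $\pm$ when the lanes agree. When the lanes differ, the letters $\pm$ move $Z$ one step in opposite directions, because $1/\ell_0-1/\ell_1=1/N$.

Define $Q$ as follows. When the lanes differ and $0<|Z|<N/2$, multiply the probability of the letter that decreases $|Z|$ by $1+\epsilon/2$, and that of the opposite letter by $1-\epsilon/2$. Otherwise follow $P$. This is an $\epsilon$-shift with the same horizon. It is an edge Markov chain on the product of the two automata.

Let $\varrho=\frac{1+\epsilon/2}{1-\epsilon/2}\ge e^\epsilon$. While $0<|Z|<N/2$, the process $\varrho^{|Z|}$ is a martingale. So each excursion from $0$ reaches $|Z|\ge N/4$ with probability at most $\varrho^{1-N/4}\le e\tau^{-2}$. The expected number of excursions is at most $4K\tau$. Hence $|Z|$ ever reaches $N/4$ with probability at most $4eK/\tau\le1/4$.

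The string ends before its $K$th $\#$ with probability at most $1/4$. So with probability at least $1/2$, that letter is read while the angles are more than $1/4$ apart. They then lie in different quarters of the circle, and one of the two choices of $I$ separates them. Since $Q$ does not depend on $I$, some fixed choice gives different labels with probability at least $1/4$.

**Learning with full state sequences.** Let $G(y,y')$ be the probability that a stage started at position $y$ ends at position $y'$. The motion of a single run is symmetric, so $G$ is a symmetric stochastic matrix. The strong Markov property gives $G(y',y)\le G(y,y)$, and hence $G(y,y)\ge1/n$.

A string reaches any given stage with probability at least $3/4$. Hitting times for a single run are at most $4n^2$, so it then visits any given position with probability at least $1/2$. Therefore each transition on the five letters out of a non-sink state is used with probability $\Omega(1/n)$.

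With $O(n\log n)$ examples, all these transitions are seen with probability $0.9$. The learner records them, fills in self-loops, and marks as final the state at which positive examples end. ∎

### A.8 Proof of Theorem 4.8

For the upper bound, replace $\epsilon$ by $\max\{\epsilon,n^{-2}\}$. This enlarges the class of shifts and raises $\Lambda$ by at most $1$. Then combine Lemma 4.1 with Theorem 4.4.

For the lower bound, suppose first that $b\ge3$ and $\Lambda\ge C\log n$. Then apply Lemmas 4.5 and 4.7. Otherwise, either $\Lambda\le2\epsilon n$, or $e^{c\Lambda}\le n$ for small enough $c$. In both cases Lemmas 4.5 and 4.6 suffice.

In each pair, the two targets share $P$ and $Q$, so revealing these does not help. When $b=n$, the argument is unchanged if all tags are replaced by a constant. ∎

### A.9 Proof of Theorem 4.9

If $b\le2$ or $\Lambda_0\le C$, use Lemmas 4.5 and 4.6. Otherwise set
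$$\mu=\big\lfloor\min\{(b-1)/2,\epsilon^{-1/2}\}\big\rfloor,\qquad r=\Big\lceil\frac{10^5}{\epsilon\mu^2}\Big\rceil,\qquad K=\Big\lfloor\frac n{6r\mu}\Big\rfloor,\qquad N=r\mu(\mu+1).$$
Then $K\ge c\Lambda_0$, $12^K\le e^{\Lambda_0}$, $\epsilon N\ge10^5$ and $N\le n^2$.

Use the states, tags and letters $\pm$ of Appendix A.7. The letter $\#$ now sends $(i,z)$ to position $(i',0)$ of the next stage, where $i'=\lfloor2z/\ell_i\rfloor\bmod2$. From stage $K$, it goes to the accepting sink if $i'=1$ and to the rejecting sink otherwise. The two models start at $(0,0)$ and $(1,0)$, so their tags agree.

Define $\eta$ by $(1-\eta)/\eta=2N/\epsilon$. Both distributions are i.i.d. They emit $\bot$ with probability $\eta/(2K)$ and $\#$ with probability $\eta-\eta/(2K)$. The remaining probabilities are
$$P(\pm)=\tfrac{1-\eta}2,\qquad Q(\pm)=\tfrac{1-\eta}2(1\pm\epsilon/2).$$
The horizon is $2K/\eta\le6n^5$.

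Let $Z$ be the number of $+$ minus the number of $-$ in a stage. It is independent across stages and independent of the symbol that ends the stage. We have $\mathbb E_PZ^2=2N/\epsilon$ and $\mathbb E_QZ=N$. By the strong Markov property, the law of $Z$ decays geometrically on each side of $0$.

Runs that begin a stage in the same lane have merged. Runs in different lanes remain different after $\#$ exactly when
$$Z\in E=\{z\in\mathbb Z:\lfloor2z/\ell_0\rfloor\not\equiv\lfloor2z/\ell_1\rfloor\pmod2\}.$$

**Under $Q$.** Adding $N/2$ to $z$ raises the two floors by $\mu+1$ and $\mu$. So it exchanges $E$ with its complement. Write $Q(Z=z)=\pi_0\alpha^z$ for $z\ge0$. Since $\pi_0\le1-\alpha$,
$$N=\mathbb E_QZ\le\frac{\pi_0\alpha}{(1-\alpha)^2}\le\frac1{\pi_0}.$$
By unimodality, shifting $Z$ by $N/2$ changes the probability of any event by at most $\pi_0N/2\le1/2$. Hence $Q(Z\in E)\ge1/4$.

**Under $P$.** If $z\in E$, then $j\ell_0/2\le|z|\le j\ell_1/2$ for some integer $j\ge1$. That interval contains at most $jr$ integers. Summing over $j\le2t/\ell_0$ and both signs gives $|E\cap[-t,t]|\le16t^2/N$.

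The law of $Z$ is symmetric and unimodal, so it is a mixture of uniform laws on sets $\{-t,\dots,t\}$. Such a uniform law has mean absolute value at least $t^2/(2t+1)$. Therefore
$$P(Z\in E)\le\frac{16\,\mathbb E_P|Z|}N\le16\sqrt{\frac2{\epsilon N}}\le\frac1{12}.$$

All $K$ stages are completed with probability at least $1/2$. So the pair is $(12^{-K},4^{-K}/2)$-confusable. For $m\ge12^K$, Lemma 4.5 gives $R_m^\circ\ge3^K/(16m)$. ∎

### A.10 Proof of Theorem 5.1

**The target.** Let $\mu=\lfloor(n-1)/2\rfloor$, and use the letters $+,-,\Uparrow,\Downarrow,\#$. The automaton has two parts.

The *counter* has states $0,\dots,\mu$ and starts at $0$. The letter $\Uparrow$ adds one, $\Downarrow$ subtracts one except at $0$, and $\pm$ do nothing. State $\mu$ is absorbing and is the only final state.

The *wheel* is a cycle of rejecting states $w_0,\dots,w_{\mu-1}$. It is entered at $w_0$ by reading $\#$ in state $0$. On the wheel, $+$ and $\Uparrow$ step forward, while $-$ and $\Downarrow$ step back.

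**The distributions.** On the counter, $P$ and $Q$ agree. They emit each of $+,-,\Downarrow,\bot$ with probability $1/\mu$, and $\Uparrow$ otherwise. At state $0$ these probabilities are halved, and $\#$ has probability $1/2$.

On the wheel, both emit $\bot$ with probability $1/(4\mu^4)$. Otherwise they step forward or back, with odds $e^{-\epsilon}:1$ under $P$ and $1:1$ under $Q$. A forward step is written $\Uparrow$ from $w_{\mu-1}$ and $+$ elsewhere. A backward step is written $\Downarrow$ from $w_0$ and $-$ elsewhere.

The horizon is at most $4\mu^4\le n^4$. If $Z$ is the net number of forward steps after $\#$, then the number of $\Uparrow$ minus the number of $\Downarrow$ after $\#$ is $\lfloor Z/\mu\rfloor$.

**The counter alone fits the sample.** Let $M'$ be the counter, with $\#$ acting as the identity. It errs only if it climbs from $0$ to $\mu$ after $\#$. This requires $Z$ to rise by at least $\mu(\mu-1)$ over some interval of time. A union bound over the starting time gives
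$$L_P(M')\le4\mu^4e^{-\epsilon\mu(\mu-1)}\le\tfrac14n^4e^{-\epsilon n^2/5}.$$
So $M'$ is consistent with the sample with probability at least $3/4$.

**The sample forces the counter.** Consider the strings $\Uparrow^i\sigma\Uparrow^j$, where $0\le i,j\le\mu$ and $\sigma$ is empty or one of $+,-,\Uparrow,\Downarrow$. Each has training probability at least $\frac14(1-4/\mu)^{2\mu+1}\mu^{-2}\ge c\mu^{-2}$. Since $m\ge Cn^2\log n$, all of them appear with probability at least $3/4$.

Suppose both events occur. A smallest consistent DFA then has at most $\mu+1$ states. The suffixes $\Uparrow^j$ distinguish the prefixes $\Uparrow^0,\dots,\Uparrow^\mu$, so these prefixes reach exactly its states. The same suffixes determine every transition on $+,-,\Uparrow,\Downarrow$, and the labels determine the final states. Hence this DFA equals $M'$, except possibly on $\#$.

**The test error.** Under $Q$, a string starts with $\#$ with probability $1/2$. As in Appendix A.6, $Z$ then reaches $\mu^2$ with probability at least $1/4$. In that case the counter reaches $\mu$ wherever $\#$ sent it, so the learned DFA accepts while the target rejects. The test error is at least $1/8$. ∎
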